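\documentclass{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,url}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bfe}{\mathbf{e}}
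\newcommand{\oh}{{\otimes h}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\hrank}{hrank}
\DeclareMathOperator{\prank}{prank}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Real and Complex Hermitian Ranks]{The Ratio of Real to Complex Hermitian Rank Is Unbounded}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Hermitian tensor that can be decomposed with real vectors has two Hermitian ranks, a real one and a complex one. If such a tensor has a Hermitian decomposition of length $R$ whose vectors are real outside $j$ modes, then its real Hermitian rank is at most $2^jR$. We prove that the factor $2^j$ is best possible for every $j$, when the dimensions and the number of remaining modes are unrestricted. Hence the ratio of the two ranks, taken over all formats, is unbounded. Nie and Yang had asked for a tensor on which they differ. Our lower bound also holds for complex partially symmetric decompositions. The proof uses complete intersections of quadrics to convert a short decomposition into a differential identity, and then shows that this identity has no solution. We also give an explicit tensor with two modes whose two ranks are different.
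\end{abstract}

\maketitle

\section{Introduction}

Let $n_1,\ldots,n_m$ be positive integers. A complex tensor $\cH$ of dimension $(n_1,\ldots,n_m,n_1,\ldots,n_m)$ is {\it Hermitian} if exchanging its first $m$ labels with its last $m$ labels conjugates its entries \cite{Ni19}. Such tensors form a real vector space $\C^{[n_1,\ldots,n_m]}$. We place the $l$th and $(m+l)$th tensor factors next to each other and call this pair the $l$th {\it mode}. For $u^l\in\C^{n_l}$, we then write
\[
[u^1,\ldots,u^m]_\oh := (u^1\otimes\overline{u^1})\otimes\cdots\otimes(u^m\otimes\overline{u^m}).
\]
A {\it Hermitian decomposition} of length $R$ is an expression
\begin{equation}\label{eq:HD}
\cH={\sum}_{a=1}^R\lambda_a[u_a^1,\ldots,u_a^m]_\oh,\qquad\lambda_a\in\R .
\end{equation}
The coefficients may have either sign. The least possible length is the {\it Hermitian rank} $\hrank(\cH)$. When $\cH$ is a quantum state, \eqref{eq:HD} is known as a local pseudomixture of pure product states \cite{STV98}. We refer to \cite{DNY20,Ni19,NY20} for the basic theory.

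The tensors that admit \eqref{eq:HD} with real vectors form the subspace
\[
\R_D^{[n_1,\ldots,n_m]}=\cS^{n_1}\otimes\cdots\otimes\cS^{n_m},
\]
where $\cS^n$ is the space of real symmetric $n$-by-$n$ matrices \cite[Theorem~3.2]{NY20}. For $\cH$ in this subspace, the least length with real vectors is the {\it $\R$-Hermitian rank} $\hrank_\R(\cH)$. We need one more rank. Put $v^2:=v\otimes v$, without conjugation, and call
\[
\lambda\, v_1^2\otimes\cdots\otimes v_m^2\qquad(\lambda\in\C,\ v_l\in\C^{n_l})
\]
a {\it square term}. The least number of square terms with sum $\cH$ is its complex {\it partially symmetric rank} $\prank(\cH)$. If $\rank(\cH)$ denotes the complex cp rank, then
\begin{equation}\label{eq:chains}
\begin{aligned}
\rank(\cH)&\le\hrank(\cH)\le\hrank_\R(\cH),\\
\rank(\cH)&\le\prank(\cH)\le\hrank_\R(\cH).
\end{aligned}
\end{equation}

For matrices all these ranks agree. Nie and Yang proved that $\hrank_\R(\cH)=\hrank(\cH)$ whenever $\hrank(\cH)\le3$ \cite[Proposition~3.7]{NY20}. They expected that the two ranks can differ, but had no example, and asked when this happens \cite[Problem~7.2]{NY20}. The underlying question is how much can be saved by using complex vectors for a tensor that does not require them.

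This is a relative of Comon's problem, which compares the rank and the symmetric rank of a symmetric tensor \cite{CGLM08}; see \cite{GOV19} for partially symmetric variants. Work on counterexamples began with Shitov \cite{Shi18}; see also \cite{WS22}. Lovitz \cite{Lov26} gave a symmetric tensor of rank $55$ and symmetric rank $56$. Li showed that the difference can exceed one in order three \cite{Li26a}, and used direct sums to make it arbitrarily large for real tensors of order four \cite{Li26b}. These results concern the difference of two ranks. They also allow unrestricted rank-$1$ terms, whereas the terms in \eqref{eq:HD} must be Hermitian.

\medskip\noindent
{\bf Contributions}\,
A term of \eqref{eq:HD} with $j$ nonreal vectors can be replaced by $2^j$ real terms, provided that $\cH\in\R_D^{[n_1,\ldots,n_m]}$ and all terms are treated in this way. Our main result says that, in the worst case, no method does asymptotically better than this termwise conversion.

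\begin{theorem}\label{thm:main}
Let $j\ge1$ and $\eps>0$. There exist $m$, dimensions $n_1,\ldots,n_m$, and a tensor $\cH\in\R_D^{[n_1,\ldots,n_m]}$ having a Hermitian decomposition of some length $R$, with real vectors outside the first $j$ modes, such that
\[
(2^j-\eps)R<\prank(\cH)\le\hrank_\R(\cH)\le 2^jR .
\]
\end{theorem}

Since $\rank(\cH)\le\hrank(\cH)\le R$, this has the following consequence.

\begin{corollary}\label{cor:main}
As $\cH$ ranges over the nonzero tensors of all the spaces $\R_D^{[n_1,\ldots,n_m]}$, with $m$ unrestricted, the ratios $\hrank_\R(\cH)/\hrank(\cH)$ and $\prank(\cH)/\rank(\cH)$ are unbounded.
\end{corollary}

The number of modes has to grow, since $\hrank_\R(\cH)\le2^m\hrank(\cH)$. In our construction $m$ is far larger than $j$, and we do not determine the largest ratio for a fixed $m$.

Section~\ref{sc:real} contains the upper bound. It also gives an explicit tensor in $\R_D^{[12,6]}$ whose two Hermitian ranks differ.

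Section~\ref{sc:tags} constructs sets of real rank-$1$ tensors, called tags, that satisfy exactly one linear relation. We show that the terms of any short decomposition of a combination of tags can be assigned to individual tags, up to an error of small transcendence degree.

Section~\ref{sc:der} attaches several sets of tags to a polynomial family of tensors. A short decomposition of the resulting tensor yields a sum of few square terms that has the same mixed derivatives as the family. The general plan of reducing the rank of a large tensor to a completion problem for a small one is that of \cite{Shi18,Lov26}. Our reduction works differently: it multiplies the length instead of adding to it, and so it can detect ratios.

Section~\ref{sc:lower} gives a family of Hermitian rank-$1$ tensors whose mixed derivatives require $2^j$ square terms. This proves Theorem~\ref{thm:main}. Open questions are listed in Section~\ref{sc:con}.

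\medskip\noindent
{\bf Notation}\,
We write $[n]=\{1,\ldots,n\}$, $\bfe_i$ for a standard unit vector, $\boxtimes$ for the Kronecker product, and $\langle\,\cdot\,\rangle$ for the complex linear span. The field of algebraic numbers is $\Qb\subset\C$, and $\trdeg$ is the transcendence degree over $\Q$. A {\it derivation} of $\C$ is an additive map $\partial:\C\to\C$ with $\partial(xy)=x\,\partial y+y\,\partial x$. It vanishes on $\Qb$, and it acts entrywise on tensors. If $x_1,\ldots,x_d$ are algebraically independent over a subfield $K$, then the partial derivatives on $K(x_1,\ldots,x_d)$ extend to derivations of $\C$ that vanish on $K$.

\section{Real and complex decompositions}\label{sc:real}

The upper bound comes from the expansion used for separable tensors in \cite[Lemma~6.2]{NY20}.

\begin{proposition}\label{prop:upper}
Suppose $\cH\in\R_D^{[n_1,\ldots,n_m]}$ has a Hermitian decomposition of length $R$ with at most $j$ nonreal vectors in each term. Then $\hrank_\R(\cH)\le2^jR$.
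\end{proposition}
\begin{proof}
Symmetrize the two factors of every mode. This fixes $\cH$ and sends $u\otimes\overline u$ to $(\operatorname{Re}u)^2+(\operatorname{Im}u)^2$. Each term becomes a sum of at most $2^j$ real terms.
\end{proof}

The next example shows how a linear relation among real rank-$1$ tensors makes complex vectors useful.

\begin{example}\label{ex:two}
Let $Z\subset\R^6$ consist of the $32$ vectors $z=(1,z_1,\ldots,z_5)$ with $z_i=\pm1$, and put $\chi(z)=z_1\cdots z_5$. On $Z$, the quartic monomials give all the characters of $\{\pm1\}^5$ except $\chi$. Hence, up to scaling, the only linear relation among the tensors $z^{\otimes4}$ is
\begin{equation}\label{eq:cube}
{\sum}_{z\in Z}\chi(z)z^{\otimes4}=0 .
\end{equation}
Number the elements of $Z$ by distinct integers $s_z\in[32]$, and define
\[
p_z=\big(1,\ s_z+\chi(z)\sqrt{-1}\big),\qquad \cH={\sum}_{z\in Z}[p_z\boxtimes z,\ z]_\oh .
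\]
We claim that $\cH\in\R_D^{[12,6]}$ and $\hrank(\cH)=32<\hrank_\R(\cH)$. We have
\[
p_zp_z^*=A(s_z)+\chi(z)\sqrt{-1}\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
A(s):=\begin{pmatrix}1&s\\s&s^2+1\end{pmatrix}.
\]
By \eqref{eq:cube} the imaginary parts cancel, so $\cH=\sum_z(A(s_z)\boxtimes zz^T)\otimes zz^T$ lies in $\cS^{12}\otimes\cS^6$.

The Hermitian flattening of $\cH$ is the matrix $\sum_zq_zq_z^*$, where $q_z=p_z\boxtimes z\boxtimes z$. Its range is spanned by the $q_z$. The matrix is real, so its range also contains every $\overline{q_z}$. The range is therefore $\C^2\otimes E$, where $E=\langle zz^T:z\in Z\rangle$ is the $16$-dimensional space of symmetric matrices with constant diagonal. Thus $\hrank(\cH)=32$.

Suppose $\cH=\sum_{a=1}^{32}\lambda_a[x_a,v_a]_\oh$ with real vectors. Then each $x_a\boxtimes v_a$ lies in $\C^2\otimes E$. The rank-$1$ matrices in $E$ are multiples of the $zz^T$. So for each $a$ there is $z\in Z$ with $v_a\in\R z$ and $x_a\in\R^2\boxtimes z$. Collecting terms gives
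\[
\cH={\sum}_z(B_z\boxtimes zz^T)\otimes zz^T,\qquad B_z\in\cS^2,\quad{\sum}_z\rank B_z\le32 .
\]
As \eqref{eq:cube} is the only relation, $B_z=A(s_z)+\chi(z)B$ for one matrix $B\in\cS^2$. Hence at most two of the $B_z$ vanish. The two polynomials
\[
\det(A(s)\pm B)=1+\det B\pm\big(B_{11}(s^2+1)-2B_{12}s+B_{22}\big)
\]
cannot both be identically zero, so at least $14$ of the $B_z$ have rank $2$. This gives $\sum_z\rank B_z\ge30+14$, a contradiction.
\end{example}

This argument only controls decompositions whose length equals the flattening rank. For Theorem~\ref{thm:main} we must control decompositions that are many times longer.

\section{Tags and decoding}\label{sc:tags}

\subsection{Tag sets}

For an odd integer $k\ge3$, put
\[
r=2^k,\qquad M=\frac{k-1}2,\qquad h(e)=\sum_{i=0}^e\binom ki .
\]
We will use the bound $\binom{n}{i}\le2^n/\sqrt{n+1}$, and the relations
\begin{equation}\label{eq:h}
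h(e)+h(k-1-e)=r,\qquad h(e+1)-h(e)\le r/\sqrt k\qquad(0\le e\le k-1).
\end{equation}

\begin{definition}\label{def:tag}
A {\it tag set} of size $r=2^k$ is a set $Z\subset\R^{k+1}$ of $r$ vectors, with algebraic entries and first entry $1$, such that:
\begin{enumerate}
\item[(i)] the corresponding points of $\mathbb{P}^k(\C)$ are the common zeros of $k$ quadratic forms;
\item[(ii)] for all $Y\subseteq Z$ and $e\ge0$, the restrictions to $Y$ of the forms of degree $e$ make up a space of dimension $\min\{|Y|,h(e)\}$.
\end{enumerate}
\end{definition}

We use Harris's uniform position theorem \cite{Har80}. It states that, in a general hyperplane section of a reduced, irreducible, nondegenerate complex projective curve, any two subsets of the same cardinality have the same Hilbert function.

\begin{lemma}\label{lm:exist}
Tag sets exist for every odd $k\ge3$.
\end{lemma}
\begin{proof}
If $k$ quadrics in $\mathbb{P}^k$ meet transversally, their $2^k$ common zeros have Hilbert series $(1+t)^k/(1-t)$, hence Hilbert function $h$. In $\mathbb{P}^{k+1}$, $k$ general quadrics cut out a smooth irreducible curve. By the uniform position theorem, a general hyperplane section of this curve satisfies (ii).

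Over the set of transversal $k$-tuples of quadrics, the orderings of the zeros form a finite cover, and failure of (ii) is a closed condition on that cover. So the transversal tuples that satisfy (ii) and have no zero on the hyperplane $x_0=0$ form a nonempty Zariski open set. It contains tuples with rational coefficients arbitrarily close to $(x_1^2-x_0^2,\ldots,x_k^2-x_0^2)$. The latter tuple has $2^k$ simple real zeros, and so does every sufficiently close real tuple.
\end{proof}

Fix a tag set $Z$. The {\it tag} of $z\in Z$ is $y_z:=(z^2)^{\otimes M}=z^{\otimes(k-1)}$. It is a real rank-$1$ Hermitian tensor with $M$ modes. As $h(k-1)=r-1$, condition (ii) gives nonzero real algebraic numbers $c_z$ such that
\begin{equation}\label{eq:relation}
{\sum}_{z\in Z}c_zy_z=0 .
\end{equation}

\begin{lemma}\label{lm:lowrank}
Let $e,e',\sigma$ be nonnegative integers with $h(e),h(e')>2\sigma$ and $h(e)+h(e')\ge r-\sigma$. For $\beta\in\C^Z$, regard
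\[
\Gamma(\beta)={\sum}_{z\in Z}\beta_z\,z^{\otimes e}\otimes z^{\otimes e'}
\]
as a matrix, with rows labelled by the first $e$ factors. If $\rank\Gamma(\beta)\le\sigma$, then $\trdeg\Q(\beta)\le5\sigma+1$.
\end{lemma}
\begin{proof}
The variety $W=\{\beta:\rank\Gamma(\beta)\le\sigma\}$ is defined over $\Qb$, so it suffices to show that $\dim W\le5\sigma+1$. We may assume $r>3\sigma$. If $\gamma\in\C^Z$ has exactly $w$ nonzero entries, then (ii) and Sylvester's rank inequality give
\begin{align*}
\rank\Gamma(\gamma)&\ge\min\{w,h(e)\}+\min\{w,h(e')\}-w\\
&=\min\{w,\ h(e),\ h(e'),\ h(e)+h(e')-w\}.
\end{align*}
Project $W$ onto $3\sigma+1$ of the coordinates, and let $\gamma$ be the difference of two points in one fiber. Then $\rank\Gamma(\gamma)\le2\sigma$ and $w\le r-3\sigma-1$. The last three numbers in the minimum exceed $2\sigma$, so $w\le2\sigma$. Each fiber thus lies in a finite union of affine spaces of dimension $2\sigma$.
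\end{proof}

\subsection{Words near to and far from the tags}

A {\it word} is a tensor $y=v_1^2\otimes\cdots\otimes v_M^2$ with $0\ne v_p\in\C^{k+1}$. A position $p\in[M]$ is a {\it defect} of $y$ relative to $z\in Z$ if $v_p\notin\C z$. Let $\dist(y,z)$ be the number of defects, and let $\dist(y)=\min_{z\in Z}\dist(y,z)$. For $T\subseteq[M]$, put $y^T=\bigotimes_{p\in T}v_p^2$. For a collection $\cF$ of words, put $\cF^T=\langle y^T:y\in\cF\rangle$. The first entry of a tensor is denoted by $\kappa(\cdot)$. Thus $\kappa$ is multiplicative on tensor products, and $\kappa(y_z)=1$.

A bounded number of defects can be removed by a linear map, at the cost of a bounded number of modes.

\begin{lemma}\label{lm:correct}
Let $T,P_1\subseteq[M]$ be disjoint, with $|P_1|=L\ge1$. There is a linear map $\Phi$ such that
\[
\Phi(y^{T\cup P_1})=\kappa(y^{T\cup P_1})\,z^{\otimes2|T|}
\]
whenever $z\in Z$, $\dist(y,z)<L$, and no defect of $y$ relative to $z$ lies in $P_1$.
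\end{lemma}
\begin{proof}
Put $X_p=v_p^2$ and $D_p=\kappa(X_p)z^2-X_p$. Then $D_p=0$ unless $p$ is a defect. Hence, with each factor placed in its own mode,
\[
\bigotimes_{p\in T}\kappa(X_p)z^2=\sum_{A\subseteq T,\ |A|<L}\ \bigotimes_{p\in A}D_p\otimes\bigotimes_{p\in T\setminus A}X_p .
\]
Multiply both sides by $\prod_{p'\in P_1}\kappa(X_{p'})$. For each $A$, fix an injection $p\mapsto p'$ of $A$ into $P_1$. Since $X_{p'}=\kappa(X_{p'})z^2$, we may substitute
\[
\kappa(X_{p'})D_p=\kappa(X_p)X_{p'}-\kappa(X_{p'})X_p\qquad(p\in A).
\]
The right hand side becomes a multilinear expression in the $X_p$, $p\in T\cup P_1$, in which $z$ no longer occurs. It defines $\Phi$.
\end{proof}

Words with many defects are nearly independent of words with few defects, even on a random half of the modes. The proof multiplies by equations of $Z$ that do not vanish at the given word. This adapts the use of nonzerodivisors in lower bounds for Waring rank \cite{CCG12}.

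\begin{lemma}\label{lm:separate}
Let $L,s\ge1$ be integers, and let $[M]=P\sqcup P_1\sqcup P_2$ with $|P_1|=|P_2|=L$. Let $\cN$ be the set of all words with $\dist(y)<L$, and let $\cF$ be a finite list of words with $\dist(y)\ge2Ls+2L+2$. For a uniformly random subset $T\subseteq P$,
\[
\mathbb{E}\,\dim\big(\cF^{T\cup P_1}\cap\cN^{T\cup P_1}\big)\le2^Ls^{-1/2}|\cF| .
\]
\end{lemma}
\begin{proof}
Call $y\in\cF$ {\it new} on $T$ if $y^{T\cup P_1}$ is not in the span of the corresponding tensors of the earlier words of $\cF$. A word that is new on $T$ is new on every larger set. Call $y$ {\it lost} on $T$ if it is new on $T$, but $y^{T\cup P_1}$ lies in the sum of that span and $\cN^{T\cup P_1}$. The dimension in the lemma equals the number of lost words. We fix $y=v_1^2\otimes\cdots\otimes v_M^2$ in $\cF$ and bound the probability that it is lost.

A pair of distinct positions $p,p'$ is {\it legal} if $v_p,v_{p'}\in\C z$ for one $z\in Z$. For an illegal pair, there is a linear functional that vanishes on all $z^2\otimes z^2$, $z\in Z$, but not on $v_p^2\otimes v_{p'}^2$. If the two vectors are not proportional, take the square of a $2$-by-$2$ minor. If they are proportional, take $Q(v_p)Q(v_{p'})$ for a suitable quadric $Q$ from Definition~\ref{def:tag}(i).

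Choose a maximal family of disjoint illegal pairs in $P$, say with $\nu$ members. The other positions of $P$ are pairwise legal, so $\dist(y)\le2L+2\nu+1$. Hence $\nu\ge Ls$. We obtain disjoint sets $A_1,\ldots,A_s\subseteq P$, each a union of $L$ illegal pairs. Let $f_i$ be the product of the $L$ functionals belonging to $A_i$. Then $f_i(y^{A_i})\ne0$. Also $f_i$ vanishes on $\cN^{A_i}$, because fewer than $L$ defects cannot meet all $L$ pairs.

Suppose $A_i\subseteq T$ and $y$ is new on $T\setminus A_i$. Some functional on the modes $(T\setminus A_i)\cup P_1$ vanishes at the earlier words and not at $y$. Its product with $f_i$ vanishes on $\cN^{T\cup P_1}$ as well. So $y$ is not lost on $T$.

Let $I$ be the set of those $i$ for which $A_i\subseteq T$ or $A_i\cap T=\emptyset$. Condition on $I$ and on $T\setminus\bigcup_{i\in I}A_i$. Then $T$ is determined by $J=\{i\in I:A_i\subseteq T\}$, which is a uniformly random subset of $I$. By the previous paragraph and the monotonicity of being new, the sets $J$ for which $y$ is lost form an antichain. Sperner's theorem \cite{Spe28} bounds their number by the middle binomial coefficient. So the conditional probability that $y$ is lost is at most $(|I|+1)^{-1/2}$. Finally, $|I|$ is binomial with parameters $s$ and $\pi=2^{1-2L}$, whence
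\[
\mathbb{E}\,(|I|+1)^{-1/2}\le\Big(\mathbb{E}\,\frac1{|I|+1}\Big)^{1/2}\le\big((s+1)\pi\big)^{-1/2}\le2^Ls^{-1/2}.\qedhere
\]
\end{proof}

\subsection{Decoding}

We now assign the words of a decomposition to individual tags. The number of words may be any fixed multiple of $r$.

\begin{proposition}\label{prop:decode}
Let $C\ge1$ and $\eta>0$. Every tag set $Z$ of sufficiently large size $r$ has the following property. For any words $y'_1,\ldots,y'_n$ with $n\le Cr$, there are disjoint sets $I_z\subseteq[n]$, $z\in Z$, such that whenever
\begin{equation}\label{eq:twosums}
{\sum}_{z\in Z}\alpha_zy_z={\sum}_{a=1}^n\gamma_ay'_a\qquad(\alpha_z,\gamma_a\in\C),
\end{equation}
the numbers $\beta_z=\alpha_z-\sum_{a\in I_z}\kappa(y'_a)\gamma_a$ satisfy $\trdeg\Q(\beta_z:z\in Z)\le\eta r$.
\end{proposition}
\begin{proof}
Put $\delta=\min\{\eta/50,10^{-5}\}$, and define
\[
L_0=1,\qquad s_i=\big\lceil(2^{L_i}C/\delta)^2\big\rceil,\qquad L_{i+1}=2L_is_i+2L_i+2 .
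\]
For some $i<\lceil C/\delta\rceil$, at most $\delta r$ of the given words satisfy $L_i\le\dist(y'_a)<L_{i+1}$. Put $L=L_i$. This number is bounded in terms of $C$ and $\eta$ alone, and we take $k$ large compared with that bound. Call $y'_a$ {\it near} if $\dist(y'_a)<L$, and let $\cF$ be the list of the $y'_a$ with $\dist(y'_a)\ge L_{i+1}$.

Each near word has a unique nearest $z\in Z$. By averaging, there are disjoint sets $P_1,P_2\subseteq[M]$ of size $L$ such that at most $2L^2Cr/M\le\delta r$ near words have a defect in $P_1\cup P_2$, relative to their nearest $z$. Let $I_z$ index the remaining near words whose nearest point is $z$. At most $2\delta r$ words belong neither to $\cF$ nor to one of the $I_z$; call them exceptional.

Put $P=[M]\setminus(P_1\cup P_2)$. The expectation in Lemma~\ref{lm:separate} is at most $\delta r$. By the Markov and Chebyshev inequalities, the two conditions
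\[
\dim\big(\cF^{T\cup P_1}\cap\cN^{T\cup P_1}\big)\le2\delta r,\qquad\big||T|-|P|/2\big|\le\sqrt{|P|}
\]
fail with probability at most $1/2$ and $1/4$, respectively. Fix $T\subseteq P$ satisfying both.

Assume \eqref{eq:twosums}, and consider
\[
\cG={\sum}_z\Big(\alpha_zy_z-{\sum}_{a\in I_z}\gamma_ay'_a\Big).
\]
This is a combination of words of $\cN$. It is also a combination of the words of $\cF$ and the exceptional words. Flatten $\cG$ to a matrix with rows labelled by the modes in $T\cup P_1$. Its column space lies in $\cN^{T\cup P_1}$, and also in the sum of $\cF^{T\cup P_1}$ and a space of dimension at most $2\delta r$. Its rank is therefore at most $\sigma:=\lceil4\delta r\rceil$.

Apply the maps of Lemma~\ref{lm:correct} for $(T,P_1)$ and for $(P\setminus T,P_2)$ to the two sides of this matrix. The result is the matrix $\Gamma(\beta)$ of Lemma~\ref{lm:lowrank}, with $e=2|T|$ and $e'=2|P\setminus T|$. Hence $\rank\Gamma(\beta)\le\sigma$.

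It remains to check the hypotheses of that lemma for large $k$. Since $e+e'=k-1-4L$, \eqref{eq:h} gives $h(e)+h(e')\ge r-4Lr/\sqrt k\ge r-\sigma$. Moreover,
\[
e,e'\ge|P|-2\sqrt{|P|}\ge k/2-\tfrac32\sqrt k .
\]
A standard normal variable is below $-3$ with probability greater than $10^{-3}$. So the central limit theorem gives $h(e),h(e')\ge10^{-3}r>2\sigma$. We conclude that $\trdeg\Q(\beta)\le5\sigma+1\le\eta r$.
\end{proof}

\section{From decompositions to derivations}\label{sc:der}

Let $\cV$ be a tensor product of spaces of the form $\C^n\otimes\C^n$. Let $\cX(t_1,\ldots,t_N)$ be a polynomial map with values in $\cV$ and coefficients in $\Qb$, where each $t_b$ is a {\it block} of $d$ variables. Given tag sets $Z_1,\ldots,Z_N$ and vectors $t_{b,z}\in\R^d$ for $b\in[N]$ and $z\in Z_b$, define
\begin{equation}\label{eq:H}
\cH=\sum_{z_1\in Z_1,\ldots,z_N\in Z_N}c_{z_1}\cdots c_{z_N}\,\cX(t_{1,z_1},\ldots,t_{N,z_N})\otimes y_{z_1}\otimes\cdots\otimes y_{z_N}.
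\end{equation}
The number of summands is $R=|Z_1|\cdots|Z_N|$. Call a monomial {\it full} if it contains a variable from every block. By \eqref{eq:relation}, only the full monomials of $\cX$ contribute to $\cH$. The same is true of the derivatives of $\cX$ taken once in every block. The next theorem links these two objects.

\begin{theorem}\label{thm:transfer}
Given $\cX$, an integer $\rho\ge1$, and $0<\eps<1$, one can choose the tag sets and the vectors $t_{b,z}$ so that the following holds. If the tensor \eqref{eq:H} is a sum of at most $(\rho-\eps)R$ square terms, then there exist vectors $t_1,\ldots,t_N\in\R^d$, derivations $\partial_{b,\alpha}$ of $\C$ for $b\in[N]$ and $\alpha\in[d]$, and a sum $\cB\in\cV$ of fewer than $\rho$ square terms, such that
\begin{gather}
\partial_{b,\alpha}t_b=\bfe_\alpha,\qquad\partial_{b,\alpha}t_{b'}=0\quad(b'\ne b),\label{eq:dual}\\
\partial_{1,\alpha_1}\cdots\partial_{N,\alpha_N}\big(\cX(t_1,\ldots,t_N)-\cB\big)=0\quad\text{for all }\alpha_1,\ldots,\alpha_N\in[d].\label{eq:mixed}
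\end{gather}
\end{theorem}

The derivations are not required to commute.

\begin{proof}
{\it Choice of the data.} Put $\delta=\eps/(N+1)$, $\theta=\delta/(4\rho)$, and
\[
\rho_b=\rho-(b+1)\delta,\qquad C_N=\rho,\qquad C_{b-1}=2C_b/\theta+1 .
\]
Write $r_b=|Z_b|$ and $R_b=r_1\cdots r_b$, with $R_0=1$. Define $\cH_0=\cX$ and
\[
\cH_b(t_{b+1},\ldots,t_N)={\sum}_{z\in Z_b}c_z\,\cH_{b-1}(t_{b,z},t_{b+1},\ldots,t_N)\otimes y_z ,
\]
so that $\cH_N=\cH$. Let $D_b$ be the number of entries of $\cH_b$. Choose $Z_1,\ldots,Z_N$ in this order. Take $Z_b$ so large that Proposition~\ref{prop:decode} applies with
\[
C=C_bR_{b-1},\qquad\eta=\frac{\theta}{2D_{b-1}(d+1)^N},
\]
and also that
\begin{equation}\label{eq:large}
d\,(r_1+\cdots+r_{b-1}+N)\le\frac{\theta r_b}{2(d+1)^N}.
\end{equation}
Let the entries of all the $t_{b,z}$ be real numbers that are algebraically independent over $\Q$.

\smallskip
{\it The induction statement.} A {\it $b$-term} is a tensor $\cA\otimes y^{(1)}\otimes\cdots\otimes y^{(b)}$, where $\cA\in\cV$ is arbitrary and $y^{(i)}$ is a word for $Z_i$. Zero terms are discarded whenever they occur. For $b=N,N-1,\ldots,0$, we construct vectors $t_i\in\{t_{i,z}:z\in Z_i\}$, algebraically closed fields $K_i\subset\C$, and derivations $\partial_{i,\alpha}$, for all $i>b$, with these properties.
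\begin{enumerate}
\item[(a)] $\cH_b(t_{b+1},\ldots,t_N)$ is a sum of at most $C_bR_b$ $b$-terms. At most $\rho_bR_b$ of them are {\it marked}, and these are square terms. Each unmarked term has all its entries in one of the fields $K_i$, $i>b$.
\item[(b)] $\partial_{i,\alpha}t_i=\bfe_\alpha$. Moreover, $\partial_{i,\alpha}$ annihilates $t_{i'}$ for $i'>i$, and every $t_{i',z}$ for $i'<i$.
\item[(c)] Every composition $\partial_{i,\alpha_i}\cdots\partial_{N,\alpha_N}$ vanishes on $K_i$.
\end{enumerate}
For $b=N$, we use the given decomposition and mark all its terms. Assume that (a)--(c) hold for some $b\ge1$.

\smallskip
{\it Decoding the last tag.} Write the terms in (a) as $\cT_a\otimes y'_a$, where $\cT_a$ is a $(b-1)$-term and $y'_a$ is a word for $Z_b$. Take the sets $I_z$ of Proposition~\ref{prop:decode}, and define the tensors
\begin{equation}\label{eq:beta}
\beta_z=c_z\,\cH_{b-1}(t_{b,z},t_{b+1},\ldots,t_N)-{\sum}_{a\in I_z}\kappa(y'_a)\cT_a\qquad(z\in Z_b).
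\end{equation}
Apply the proposition to each of the $D_{b-1}$ coordinates. The entries of all the $\beta_z$ together have transcendence degree at most $D_{b-1}\eta r_b$. Let $K_b$ be the algebraic closure in $\C$ of the field generated by these entries, by those of the $t_{i,z}$ with $i<b$, and by those of $t_{b+1},\ldots,t_N$. By \eqref{eq:large},
\[
\trdeg K_b\le\theta r_b/(d+1)^N .
\]

Put $E_{N+1}=K_b$. For $i=N,\ldots,b+1$, let $E_i$ be generated by $E_{i+1}$ and its images under $\partial_{i,1},\ldots,\partial_{i,d}$. Differentiating minimal polynomials shows that it is enough to adjoin the images of a transcendence basis. Hence $\trdeg E_i\le(d+1)\trdeg E_{i+1}$. The field $E=E_{b+1}$ therefore satisfies $\trdeg E\le\theta r_b$. It contains $K_b$ and all the sets $\partial_{b+1,\alpha_{b+1}}\cdots\partial_{N,\alpha_N}(K_b)$.

\smallskip
{\it Choosing one tag.} We exclude three kinds of $z\in Z_b$.
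\begin{itemize}
\item The entries of $t_{b,z}$ are algebraically dependent over $E$. If there are $n$ such $z$, then $dn\le\trdeg E+(d-1)n$, so $n\le\theta r_b$.
\item $|I_z|>C_bR_{b-1}/\theta$. There are at most $\theta r_b$ such $z$.
\item $I_z$ indexes more than $\rho_{b-1}R_{b-1}$ marked terms. There are at most $(\rho_b/\rho_{b-1})r_b\le(1-4\theta)r_b$ such $z$.
\end{itemize}
Some $z$ remains, and we set $t_b=t_{b,z}$. Its entries are algebraically independent over $E$. So there are derivations $\partial_{b,\alpha}$ that vanish on $E$ and satisfy $\partial_{b,\alpha}t_b=\bfe_\alpha$. This gives (b) and (c) for $i=b$.

By \eqref{eq:beta}, $\beta_z$ is a sum of at most $R_{b-1}+|I_z|$ $(b-1)$-terms. The existence of such an expression is the solvability of a polynomial system with coefficients in $K_b$. By the Nullstellensatz, the terms can be chosen with entries in $K_b$. Now
\[
\cH_{b-1}(t_b,\ldots,t_N)={\sum}_{a\in I_z}c_z^{-1}\kappa(y'_a)\cT_a+c_z^{-1}\beta_z
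\]
is a sum of at most $2|I_z|+R_{b-1}\le C_{b-1}R_{b-1}$ $(b-1)$-terms. Mark those that come from marked terms; they are square terms. The entries of $\kappa(y'_a)\cT_a$ are among the entries of $\cT_a\otimes y'_a$, and $c_z\in\Qb$. So every unmarked term has its entries in one of $K_b,\ldots,K_N$. This proves (a) for $b-1$.

\smallskip
{\it Conclusion.} For $b=0$, let $\cB$ be the sum of the marked terms. There are at most $\rho_0<\rho$ of them. Property (b) gives \eqref{eq:dual}. By (c), the operator in \eqref{eq:mixed} annihilates every unmarked term.
\end{proof}

\section{The sharp lower bound}\label{sc:lower}

The factor $2$ for each complex mode has a simple source. Let $\partial,\partial'$ be derivations. If a linear functional $\ell$ vanishes at $v$, then
\[
(\ell\otimes\ell)\big(\partial\partial'(v^2)\big)=2\,\ell(\partial v)\,\ell(\partial'v).
\]
As a matrix labelled by $(\partial,\partial')$, this has rank at most $1$. The corresponding expression for $u\otimes\overline u$ is $\ell(\partial u)\ell(\partial'\overline u)+\ell(\partial\overline u)\ell(\partial'u)$, which can have rank $2$. We construct a family for which this computation applies in $j$ modes at once.

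\subsection{A family of Hermitian rank-1 tensors}

Fix $j\ge1$, and put
\[
n=18^j\,j,\qquad N=2jn+1,\qquad q=2^{j+2}3^N,\qquad d=q+2 .
\]
We name the $N$ blocks, in any fixed order, by the symbol $0$ and the triples $(l,i,\sigma)\in[j]\times[n]\times[2]$. The variables of block $b$ are two scalars $x'_b,x''_b$ and the $q$ entries of a vector $g_b$. Put $x_b=x'_b+\sqrt{-1}\,x''_b$ and $\overline{x_b}=x'_b-\sqrt{-1}\,x''_b$.

For $\bi=(i_1,\ldots,i_j)\in[n]^j$, let $E_\bi$ be the set of the $2j$ blocks $(l,i_l,\sigma)$. Let $F_\bi$ consist of all other blocks except $0$. It has $\nu=N-2j-1$ elements. Define
\[
u_l=\sum_{i=1}^n\big(x_{(l,i,1)}+x_{(l,i,2)}\big)\bfe_i,\qquad
\tau_\bi=\bigotimes_{b\in F_\bi}g_b,\qquad
w=g_0\oplus\bigoplus_{\bi\in[n]^j}\tau_\bi .
\]
Here $w$ is a single vector of length $q+n^jq^\nu$, and we regard $g_0$ and the $\tau_\bi$ as lying in their respective direct summands. Our family is
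\begin{equation}\label{eq:X}
\cX=(u_1\otimes\overline{u_1})\otimes\cdots\otimes(u_j\otimes\overline{u_j})\otimes w^2 .
\end{equation}
For real values of the variables, $w$ is real and $\cX=[u_1,\ldots,u_j,w]_\oh$.

\begin{lemma}\label{lm:full}
The coefficients of the full monomials of $\cX$ are real and symmetric in every mode.
\end{lemma}
\begin{proof}
Block $0$ occurs only in $g_0$. A monomial from the component $g_0\otimes g_0$ of $w^2$ involves at most $2j+1<N$ blocks. So a full monomial comes from $g_0\otimes\tau_\bi$ or $\tau_\bi\otimes g_0$ for some $\bi$. The $2j$ blocks of $E_\bi$ must then be supplied by the $2j$ linear factors $u_l,\overline{u_l}$. Hence the full part of $\cX$ is
\[
\sum_{\bi\in[n]^j}\ \bigotimes_{l=1}^j\Big(2\operatorname{Re}\big(x_{(l,i_l,1)}\overline{x_{(l,i_l,2)}}\big)\,\bfe_{i_l}^2\Big)\otimes(g_0\otimes\tau_\bi+\tau_\bi\otimes g_0).\qedhere
\]
\end{proof}

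\subsection{Mixed derivatives}

\begin{proposition}\label{prop:der}
Let $\cX$ be the family \eqref{eq:X}. If \eqref{eq:dual} and \eqref{eq:mixed} hold for a sum $\cB$ of $s$ square terms, then $s\ge2^j$.
\end{proposition}
\begin{proof}
Suppose that $s<2^j$, and write
\[
\cB={\sum}_{a=1}^s\lambda_a\,v_{a,1}^2\otimes\cdots\otimes v_{a,j}^2\otimes w_a^2 .
\]
Below, $\cX$, $u_l$, $\overline{u_l}$ and $w$ are evaluated at $(t_1,\ldots,t_N)$. By \eqref{eq:dual}, the derivations act on them as ordinary partial derivatives.

A {\it selection} $\alpha$ picks one variable $\alpha_b$ from each block $b$. For a set $A$ of blocks, let $\partial^\alpha_A$ be the composition of the $\partial_{b,\alpha_b}$, $b\in A$, in the order of \eqref{eq:mixed}. The Leibniz rule
\[
\partial_A^\alpha(ff')={\sum}_{A'\subseteq A}(\partial^\alpha_{A'}f)(\partial^\alpha_{A\setminus A'}f')
\]
holds whether or not the derivations commute. Call $\alpha$ {\it adapted} to $\bi$ if it picks $x'_b$ or $x''_b$ for $b\in E_\bi$, and an entry of $g_b$ for every other $b$. We will choose linear functionals that remove almost all terms of the Leibniz expansion.

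\smallskip
{\it Functionals on the first $j$ modes.} For $l\in[j]$ and $\bi\in[n]^j$, let $U_{l,\bi}\subseteq\C^n$ be spanned by the vectors $\partial^\alpha_Av$, where $\alpha$ is adapted to $\bi$ and
\[
v\in\{u_l,\overline{u_l},v_{1,l},\ldots,v_{s,l}\},\qquad A\subseteq E_\bi\setminus\{(l,i_l,1),(l,i_l,2)\}.
\]
This space does not depend on $i_l$, and its dimension is at most $(s+2)3^{2j-2}<n/j$. So, for a uniformly random $\bi$, the probability that $\bfe_{i_l}\in U_{l,\bi}$ is less than $1/j$. Fix $\bi$ for which this happens for no $l$. Choose functionals $\ell_l$ that vanish on $U_{l,\bi}$ and satisfy $\ell_l(\bfe_{i_l})=1$.

From now on $E=E_\bi$, $F=F_\bi$, and all selections are adapted to $\bi$. Such a selection is described by $\alpha_0\in[q]$, $\alpha_F\in[q]^F$, and two tuples $\xi,\zeta\in\{1,\sqrt{-1}\}^j$. Here $\xi_l$ is the derivative of $x_{(l,i_l,1)}$ with respect to the variable picked in its block, and $\zeta_l$ is that of $x_{(l,i_l,2)}$.

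\smallskip
{\it Functionals on the last mode.} Let $w'$ range over $w,w_1,\ldots,w_s$. Let $W(\alpha_0)$ be spanned by the vectors $\partial^\alpha_Aw'$ with $F\not\subseteq A$, for all selections with the given $\alpha_0$. Let $W_0(\alpha_F)$ be spanned by the vectors $\partial^\alpha_Aw'$ with $0\notin A$, for all selections with the given $\alpha_F$. Counting these vectors gives
\[
\dim W(\alpha_0)\le(s+2)3^Nq^{\nu-1}<q^\nu/2,\qquad\dim W_0(\alpha_F)\le(s+2)3^N<q/2 .
\]
As $\alpha_F$ varies, $\partial^\alpha_Fw$ runs through $q^\nu$ distinct unit vectors. As $\alpha_0$ varies, $\partial^\alpha_{\{0\}}w$ runs through $q$ distinct unit vectors. Hence we can fix $\alpha_0$ and $\alpha_F$ such that
\[
\partial^\alpha_Fw\notin W(\alpha_0),\qquad\partial^\alpha_{\{0\}}w\notin W_0(\alpha_F).
\]
Choose functionals $\mu$ and $\mu_0$ that vanish on $W(\alpha_0)$ and $W_0(\alpha_F)$, respectively, with $\mu(\partial^\alpha_Fw)=\mu_0(\partial^\alpha_{\{0\}}w)=1$. Only $\xi$ and $\zeta$ remain free.

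\smallskip
{\it The resulting matrix identity.} Expand \eqref{eq:mixed} by the Leibniz rule. After differentiating, apply
\[
(\ell_1\otimes\ell_1)\otimes\cdots\otimes(\ell_j\otimes\ell_j)\otimes(\mu_0\otimes\mu).
\]
A summand of the expansion distributes the blocks among the factors of $\cX$, or of a term of $\cB$. For it to survive, the factor tested by $\mu$ must receive all of $F$, and the factor tested by $\mu_0$ must receive block $0$. The factors in the first $j$ modes then receive subsets of $E$. By the choice of $\ell_l$, each of the two factors in mode $l$ must receive one of the blocks $(l,i_l,1)$ and $(l,i_l,2)$. This accounts for every block, so no factor receives anything further, and $\lambda_a$ is not differentiated.

Consequently $\cX$ contributes $\prod_l(\xi_l\overline{\zeta_l}+\zeta_l\overline{\xi_l})$. This is $2^j$ if $\xi=\zeta$, and $0$ otherwise. The $a$th term of $\cB$ contributes
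\[
2^j\lambda_a\,\mu_0\big(\partial^\alpha_{\{0\}}w_a\big)\,\mu\big(\partial^\alpha_Fw_a\big)
\prod_{l=1}^j\ell_l\big(\partial^\alpha_{\{(l,i_l,1)\}}v_{a,l}\big)
\prod_{l=1}^j\ell_l\big(\partial^\alpha_{\{(l,i_l,2)\}}v_{a,l}\big),
\]
which is a function of $\xi$ times a function of $\zeta$. Thus the identity matrix of size $2^j$ is a sum of $s<2^j$ matrices of rank at most $1$. This is impossible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume $\eps<1$. Apply Theorem~\ref{thm:transfer} to the family \eqref{eq:X} with $\rho=2^j$, and let $\cH$ be the tensor \eqref{eq:H}. The coefficients $c_z$, the tags, and the vector $w$ are real. So \eqref{eq:H} is a Hermitian decomposition of length $R$ whose vectors are real outside the first $j$ modes.

Only full monomials contribute to $\cH$, so Lemma~\ref{lm:full} shows that $\cH\in\R_D^{[n_1,\ldots,n_m]}$. Proposition~\ref{prop:upper} gives $\hrank_\R(\cH)\le2^jR$. If $\prank(\cH)\le(2^j-\eps)R$, then Theorem~\ref{thm:transfer} gives a sum $\cB$ of fewer than $2^j$ square terms for which \eqref{eq:dual} and \eqref{eq:mixed} hold. This contradicts Proposition~\ref{prop:der}. The middle inequality of the theorem is part of \eqref{eq:chains}. \qed

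\section{Conclusions and future work}\label{sc:con}

For tensors that have real Hermitian decompositions, allowing complex vectors in $j$ modes shortens a decomposition by a factor of at most $2^j$. We have shown that this factor is sharp when arbitrarily many further real modes are allowed. In particular, the real and complex Hermitian ranks are not comparable up to any constant that is independent of the format.

Let $\gamma_m$ be the supremum of $\hrank_\R(\cH)/\hrank(\cH)$ over all dimensions and all nonzero $\cH\in\R_D^{[n_1,\ldots,n_m]}$. Adding a mode of dimension one shows that $\gamma_m$ is nondecreasing. We have $\gamma_1=1$, and our results give
\[
1<\gamma_m\le2^m\quad(m\ge2),\qquad\lim_{m\to\infty}\gamma_m=\infty .
\]
Each tag set in Theorem~\ref{thm:transfer} is chosen to be much larger than the previous ones, so the proof gives only very slow growth.

\begin{problem}
Does $\gamma_m$ grow exponentially in $m$? What is $\gamma_2$?
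\end{problem}

The ranks agree when $\hrank(\cH)\le3$ \cite{NY20}, and they can differ when $\hrank(\cH)=32$, by Example~\ref{ex:two}.

\begin{problem}
What is the smallest Hermitian rank of a tensor with $\hrank_\R(\cH)>\hrank(\cH)$?
\end{problem}

Our tensors are highly structured. The second question in \cite[Problem~7.2]{NY20}, whether the two ranks agree on some open subset of every space $\R_D^{[n_1,\ldots,n_m]}$, is not settled here.

\end{document}
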